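\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\I{{\mathbb I}}
\def\T{{\mathcal T}}
\def\F{{\mathcal F}}
\def\Err{{\mathcal E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{\bf Sharp Rates for Large Forests: Approximation and Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A forest of regression trees is an overparameterized network in which the number of leaves per tree acts as the regularization parameter. Zhan and Xia used this view to bound the generalization error independently of the number of trees, but gave no bound on the approximation error. We determine both errors up to logarithmic factors. Consider averages of arbitrarily many bounded trees on $[0,1]^d$, each with $a$ leaves and with splits that combine at most $s$ features, and put $k=\lceil d/s\rceil$. First, the approximation error for $\alpha$-H\"older functions is $a^{-\alpha/\kappa}$, where $\kappa=\max\{d-2\alpha,(d+k)/2-\alpha\}$, if $\alpha<(d+k)/2$. It is zero if $\alpha>(d+k)/2$. Thus splits on $d-1$ features give the same exponent as splits on $\lceil d/2\rceil$ features, and for rough targets two features are as good as all $d$. Second, the minimax squared error over the forest class is $\min\{(a/n)^{1/2},(a^{2s}/n^{s+1})^{1/(2s+1)}\}$, in place of the earlier bound $a/\sqrt n$. It follows that $n^{\kappa/(2\alpha+d)+o(1)}$ leaves per tree are necessary and sufficient for a forest to attain the minimax H\"older exponent.
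\end{abstract}

\section{Introduction}

Tree ensembles, like modern neural networks, often have far more parameters than observations. A random forest \citep{breiman2001} may contain thousands of trees, and adding more does not make it overfit. \citet{zhanxia} explain this within their theory of large neural networks. They represent a forest of trees with $a$ leaves as an average of Heaviside networks, each bounded by $\max_i|Y_i|$. Their Proposition~3 bounds the Gaussian complexity of all such averages by $c(d)a/\sqrt n$. The number of trees does not appear, and $a$ takes the role that the path norm has for ReLU networks.

For ReLU networks they pair the complexity bound with an approximation theorem and obtain a convergence rate. For forests they have no such theorem. This leaves the following question.

\begin{center}
\textit{If the number of trees is unlimited, what error remains when each tree has only $a$ leaves?}
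\end{center}

We answer it for splits that use linear combinations of at most $s$ features. The case $s=1$ contains the usual random forest, $s=d$ contains oblique forests, and the intermediate cases contain Forest-RC of \citet{breiman2001}. The familiar approximation rate $a^{-\alpha/d}$ becomes $a^{-\alpha/\kappa}$, where
\begin{equation}\label{kappa}
k:=\lceil d/s\rceil,\qquad \kappa:=\max\Big\{d-2\alpha,\ \frac{d+k}{2}-\alpha\Big\}.
\end{equation}
Table~\ref{tab} gives an example.

\begin{table}[ht]
\centering
\caption{The effective dimension $\kappa$ when $d=12$}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
Features per split & $\alpha=1$ & $\alpha=4$ & $\alpha=6$ & Error is zero for\\
\hline
$1$ & $11$ & $8$ & $6$ & $\alpha>12$\\
$2$ & $10$ & $5$ & $3$ & $\alpha>9$\\
$3$ & $10$ & $4$ & $2$ & $\alpha>8$\\
$4,5$ & $10$ & $4$ & $1.5$ & $\alpha>7.5$\\
$6,\ldots,11$ & $10$ & $4$ & $1$ & $\alpha>7$\\
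$12$ & $10$ & $4$ & $0.5$ & $\alpha>6.5$\\
\hline
\end{tabular}
\end{table}

The paper makes two contributions.
\begin{itemize}
\item We find the approximation error of large forests for every $s$, jointly in the number of leaves and the size of the leaf values. The order is exact for $s=1$ and for single-index targets. Otherwise it is exact up to logarithmic factors.
\item We find the minimax estimation error over the same classes up to logarithmic factors. This shows how far the bound $a/\sqrt n$ can be improved, and that least squares over forests of small trees can attain the minimax H\"older exponent.
\end{itemize}
The lower bounds apply to every way of growing the trees. The upper bounds concern the best forest in the class and the least squares forest. They are not guarantees for the greedy CART algorithm.

\subsection{Related work}

\citet{arlot} showed that averaging purely random trees can improve the order of the bias. In terms of the expected number $a$ of leaves, Mondrian forests \citep{mourtada} and random tessellation forests \citep{oreilly} reach the rate $a^{-\alpha/d}$ for $\alpha\le2$, and debiasing extends it to larger $\alpha$ \citep{cku}. These estimators use about $n^{d/(2\alpha+d)}$ leaves per tree. Greedy oblique trees and forests are studied by \citet{zlx} and \citet{cck}, and optimal single trees by \citet{xu}.

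The closest results concern variation norms. \citet{breiman2004} observed that trees with $d+1$ leaves span a dense subspace of $L^2$. For axis-parallel trees of fixed size, the associated norm is the Hardy--Krause variation. Least squares under this constraint has rate $n^{-2/3}$ up to logarithms \citep{fang,bibaut}, so the case $s=1$ of Theorem~\ref{thm:est} is essentially known. For Heaviside networks with outer weights of total size $M$, that is, for oblique stumps, \citet{yangzhou} obtained the approximation rate $M^{-2\alpha/(d+1-2\alpha)}$, and \citet{siegelxu} found the metric entropy. Our rates agree with theirs when $s=d$ and $a$ is fixed. These results do not cover $1<s<d$, nor oblique trees with bounded values and growing size. A sum of many stumps need not be a small tree, because their hyperplanes cross.

Several of our tools are classical. Random signs on the cells that meet a boundary come from discrepancy theory \citep{matousek}, and \citet{jiao} derived approximation lower bounds for norm-constrained networks from Rademacher complexity. Our directional decomposition is of shearlet type \citep{guo}, and we assemble trees by systematic sampling \citep{madow}. The two steps that we believe are new are a bound on mixed differences of trees (Lemma~\ref{lem:diff}), which produces $\lceil d/s\rceil$, and a thresholding scheme across angular resolutions (Lemma~\ref{lem:core}), which keeps the trees bounded.

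\subsection{Notations}

Constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$, $\alpha$ and the noise level. They may change between occurrences. We write $[d]=\{1,\ldots,d\}$, and $\I_A$ is the indicator of $A$. Unless stated otherwise, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ of functions refer to Lebesgue measure on $[0,1]^d$. The Fourier multiplier with symbol $p$ is $p(D)$, so that $p(D)e^{\mathrm i\omega^Tx}=p(\omega)e^{\mathrm i\omega^Tx}$. Throughout, $1\le s\le d$, and $k,\kappa$ are given by \eqref{kappa}.

\section{Approximation for large forests}\label{sec:approx}

\begin{definition}[Forest class]
Let $\T_s(a,M)$ be the set of functions on $\R^d$ computed by binary trees with at most $a$ leaves and leaf values in $[-M,M]$, in which every split has the form $\theta^Tx\le b$ with between $1$ and $s$ nonzero entries in $\theta$. The forest class $\F_s(a,M)$ is the convex hull of $\T_s(a,M)$.
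\end{definition}

Allowing unequal weights changes nothing in the limit. By sampling $B$ trees from the weights, every $F\in\F_s(a,M)$ is within $M/\sqrt B$ in $L^2$ of a plain average of $B$ trees.

\begin{definition}[H\"older ball]
Write $\alpha=\ell+\beta$ with an integer $\ell\ge0$ and $\beta\in(0,1]$. Let $\mathcal H^\alpha_d$ consist of the functions on $\R^d$ whose partial derivatives of order at most $\ell$ are bounded by $1$, and whose partial derivatives of order $\ell$ are $\beta$-H\"older with constant $1$. Put
$$
\Err_s(a,M):=\sup_{m\in\mathcal H_d^\alpha}\ \inf_{F\in\F_s(a,M)}\|m-F\|_2 .
$$
\end{definition}

For $\alpha<(d+k)/2$ and real $a,M>0$, define
$$
e(a,M):=(aM)^{-\frac{2\alpha}{d+k-2\alpha}}+(aM^2)^{-\frac{\alpha}{d-2\alpha}},
$$
where the second term is omitted if $2\alpha\ge d$.

\begin{theorem}[Approximation error of large forests]\label{thm:approx}
There is $M_0=M_0(d,\alpha)\ge1$ such that the following hold for all $a>4d$ and $M\ge M_0$.
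\begin{enumerate}[(a)]
\item If $\alpha<(d+k)/2$ and $L=\ln(aM)$, then
$$
e(aL,M)\ \lesssim\ \Err_s(a,M)\ \lesssim\ e(a/L,M).
$$
In particular, $\Err_s(a,M)=a^{-\alpha/\kappa+o(1)}$ as $a\to\infty$ with $M$ fixed.
\item If $s=1$ and $\alpha<d$, then $\Err_1(a,M)\asymp(aM)^{-\alpha/(d-\alpha)}$.
\item If $\alpha>(d+k)/2$, then $\Err_s(a,M)=0$.
\end{enumerate}
\end{theorem}

There are two regimes. If $2\alpha\le d-k$, then $\kappa=d-2\alpha$, and the only obstacle is the number of parameters in one tree. For example, when $d\ge4$, splits on two features approximate Lipschitz functions with the same exponent as unrestricted splits. If $2\alpha>d-k$, the obstacle is geometric. A tree can follow an oscillation in all $d$ variables only where at least $k$ of its splits meet.

Theorem~\ref{thm:approx} follows from two statements about a single length scale $1/N$. We express them through the forest analogue of the path norm.

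\begin{definition}[Forest norm]
For a convex body $\Omega\subset\R^d$, let $|f|_{s,a,\Omega}$ be the infimum of all $M$ such that $f$ lies in the $L^2(\Omega)$ closure of $\F_s(a,M)$. We omit $\Omega$ when it is $[0,1]^d$.
\end{definition}

\begin{proposition}\label{pro:upper}
Let $a>4d$ and $N\ge1$. If $f\in C^{d+1}(\R^d)$ and $\|\partial^\gamma f\|_\infty\le N^{|\gamma|}$ for $|\gamma|\le d+1$, then
$$
|f|_{s,a}\lesssim\ln^{d+1}(2N)+\sqrt{\frac{N^d\ln(2N)}{a}}+\frac{N^{(d+k)/2}}{a}.
$$
\end{proposition}

\begin{proposition}\label{pro:lower}
For all integers $a\ge2$ and $N\ge1$ there is $\phi\in C^\infty(\R^d)$, with $\|\phi\|_2=1$ and $\|\partial^\gamma\phi\|_\infty\le C_\gamma N^{|\gamma|}$ for all $\gamma$, such that for every $M>0$,
$$
\sup_{F\in\F_s(a,M)}|\langle F,\phi\rangle|\lesssim M\sqrt{\ln(aN)}\,\min\Big\{\sqrt{\frac a{N^d}},\ \frac{a}{N^{(d+k)/2}}\Big\}.
$$
Here $C_\gamma$ depends only on $\gamma$ and $d$.
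\end{proposition}

\begin{remark}
The gain over $a^{-\alpha/d}$ requires leaf values that exceed the range of the target. Take $m=cN^{-\alpha}\phi\in\mathcal H_d^\alpha$, with $N^d$ a large constant multiple of $a\ln a$. Leaf values that are averages of $m$ are at most $CN^{-\alpha}$ in size. Proposition~\ref{pro:lower} then gives $\langle F,\phi\rangle\le\langle m,\phi\rangle/2$, so $\|m-F\|_2\gtrsim(a\ln a)^{-\alpha/d}$ for every choice of splits.
\end{remark}

\subsection{Connection to large neural networks}

The class $NetRF$ of \citet{zhanxia}, in the form used in the proof of their Proposition~2, consists of averages of networks
$$
\sum_{j=1}^a c_j\,\sigma_0\Big(\sum_{\ell=1}^a b_{j\ell}\,\sigma_0(\theta_{j\ell}^Tx+t_{j\ell})+v_j\Big)
$$
that are bounded by $M=\max_i|Y_i|$, where $\sigma_0$ is the Heaviside function. With a bounded regression function and Gaussian noise, $M_0\le M\le\ln n$ with probability tending to one. Every tree in $\T_s(a,M)$ is such a network, so our approximation upper bounds also hold for $NetRF$ as the number of networks grows.

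The order $a/\sqrt n$ cannot be lowered for the Gaussian complexity of $NetRF$ itself. One outer neuron can be the indicator of a union of $\lfloor a/2\rfloor$ parallel slabs. Hence the class contains the indicators of all unions formed from $a\lfloor a/2\rfloor$ given disjoint parallel slabs. For $n\ge a^2$ distinct points divided evenly among the slabs, these indicators have complexity $\gtrsim a/\sqrt n$. To improve the bound, we work in Section~\ref{sec:est} with the forests themselves.

The ReLU networks of \citet{zhanxia} adapt to hierarchical composition models. The next theorem shows how far forests adapt to the simplest of these, the single-index class
$$
\mathcal G^\alpha:=\Big\{x\mapsto g(\theta^Tx):\ g\in\mathcal H_1^\alpha,\ \textstyle\sum_i|\theta_i|\le1\Big\}\subseteq\mathcal H_d^\alpha .
$$

\begin{theorem}[Single-index targets]\label{thm:index}
Let $\alpha<k$, $a>4d$ and $M\ge M_0$, with $M_0=M_0(d,\alpha)$ large enough. Then
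$$
\sup_{m\in\mathcal G^\alpha}\ \inf_{F\in\F_s(a,M)}\|m-F\|_2\asymp(aM)^{-\frac{\alpha}{k-\alpha}} .
$$
\end{theorem}

For the usual random forest, $k=d$. Single-index functions are then as hard to approximate as arbitrary H\"older functions of $d$ variables.

\section{Large forests for least squares regression}\label{sec:est}

Let $(X_i,Y_i)$, $i\in[n]$, be independent, with $X_i$ uniform on $[0,1]^d$ and $Y_i=m(X_i)+\varepsilon_i$. The noise $\varepsilon_i\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $X_i$. The least squares forest is
$$
\hat m\in\arg\min_{F\in\F_s(a,M)}\frac1n\sum_{i=1}^n(Y_i-F(X_i))^2 .
$$
A minimizer exists because the possible vectors of fitted values form a polytope. Define
\begin{equation}\label{rho}
\rho:=\min\Big\{\Big(\frac an\Big)^{\frac12},\ \Big(\frac{a^{2s}}{n^{s+1}}\Big)^{\frac1{2s+1}}\Big\}.
\end{equation}

\begin{theorem}[Prediction error of large forests]\label{thm:est}
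Let $4d<a\le n$ and $1\le M\le\ln n$.
\begin{enumerate}[(a)]
\item For every $m\in L^2$ and $u\ge1$, with probability at least $1-1/u$,
$$
\|\hat m-m\|_2^2\lesssim u^2\Big(\inf_{F\in\F_s(a,M)}\|m-F\|_2^2+\rho\ln^Cn\Big).
$$
\item For every estimator $\tilde m$ there is $m$ in the $L^2$ closure of $\F_s(a,M)$ such that, with probability at least $1/4$,
$$
\|\tilde m-m\|_2^2\gtrsim\rho/\ln^{2s+2}n .
$$
\end{enumerate}
\end{theorem}

Thus $a/\sqrt n$ can be replaced by $\rho$ and by nothing smaller, apart from logarithms. The exponents in $\rho$ do not depend on $d$. The first term in \eqref{rho} is the minimum exactly when $a\ge n^{1/(2s-1)}$.

\begin{corollary}[Least number of leaves]\label{cor}
Let $\alpha<(d+k)/2$, $4d<a\le n$ and $M_0\le M\le\ln n$. An estimator with values in $\F_s(a,M)$ can have squared error $O_p(n^{-2\alpha/(2\alpha+d)+o(1)})$ uniformly over $\mathcal H_d^\alpha$ only if
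$$
a\ge n^{\frac{\kappa}{2\alpha+d}-o(1)} .
$$
If $a\asymp n^{\kappa/(2\alpha+d)}$, some such estimator has squared error $O_p(n^{-2\alpha/(2\alpha+d)}\ln^Cn)$ uniformly over $\mathcal H_d^\alpha$. The least squares forest does so if $2\alpha\le d-k$ or if $s$ divides $d$, in particular for $s=1$ and $s=d$.
\end{corollary}

For Lipschitz functions of four variables, a regular partition attains the minimax rate with $n^{2/3}$ cells. An axis-parallel forest needs about $n^{1/2}$ leaves per tree, and a forest with two features per split needs about $n^{1/3}$.

\section{Proofs}

\subsection{Prerequisite for trees with sparse splits}

For $I\subseteq[d]$ and steps $h_i\in(0,1]$, put $\Delta^i f(x)=f(x+h_ie_i)-f(x)$ and $\Delta_h^I=\prod_{i\in I}\Delta^i$, where $e_i$ is the $i$th unit vector.

\begin{lemma}\label{lem:diff}
Let $I\ne\emptyset$, and let $h_{(1)}\le h_{(2)}\le\cdots$ be the ordered steps $h_i$, $i\in I$. Put $q=\lceil|I|/s\rceil$. Every $T\in\T_s(a,M)$ satisfies
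$$
\operatorname{vol}\{x\in[0,1]^d:\Delta_h^IT(x)\ne0\}\lesssim a\prod_{j=0}^{q-1}h_{(js+1)}\le a\prod_{i\in I}h_i^{1/s}.
$$
\end{lemma}

\begin{proof}
The second inequality follows by dividing the ordered steps into consecutive blocks of size at most $s$. For the first, it suffices to prove the bound without the factor $a$ for the indicator of one leaf $P$. Grouping the splits above $P$ by their supports gives $P=\bigcap_{|S|=s}C_S$, where $C_S$ is convex and membership in $C_S$ depends only on $(x_i)_{i\in S}$.

Consider the box with vertices $x+\sum_{i\in I'}h_ie_i$, $I'\subseteq I$. Let $E(i,S)$ be the set of $x$ for which $\I_{C_S}$ differs at the two ends of some edge of this box in direction $i$. This set is empty unless $i\in S$, and membership in it depends only on the coordinates in $S$. Since $C_S$ meets each line in an interval, $E(i,S)$ meets each line in direction $i$ in a set of length at most $2^dh_i$.

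If $\Delta_h^I\I_P(x)\ne0$, then $\I_P$ changes along an edge in every direction $i\in I$. Hence $x\in\bigcap_{i\in I}E(i,S_i)$ for some sets $S_i\ni i$. The number of choices of $(S_i)$ depends only on $d$, so fix one. For $j=0,\ldots,q-1$, let $i_{j+1}$ be the index with the smallest step in
$$
I\setminus(S_{i_1}\cup\cdots\cup S_{i_j}).
$$
At most $js<|I|$ indices have been removed, so $i_{j+1}$ exists and $h_{i_{j+1}}\le h_{(js+1)}$. In the product $\prod_{j=1}^q\I_{E(i_j,S_{i_j})}$, only the last factor depends on $x_{i_q}$. Integrating in $x_{i_q}$ bounds that factor by $2^dh_{i_q}$. Repeating this with $x_{i_{q-1}},\ldots,x_{i_1}$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:net}
Let $a\ge2$ and $0<\delta\le1$. There are a finite set $\mathcal N\subset\T_s(a,1)$ with $\ln|\mathcal N|\lesssim a\ln(a/\delta)$, and sets $E_{T'}\subseteq[0,1]^d$ of volume at most $\delta$ for $T'\in\mathcal N$, with the following property. For every $T\in\T_s(a,1)$, some $T'\in\mathcal N$ satisfies $|T-T'|\le\delta+2\I_{E_{T'}}$ on $[0,1]^d$.
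\end{lemma}

\begin{proof}
Normalize each split so that $\max_i|\theta_i|=1$. Without changing $T$ on the cube, we may assume $|b|\le d+1$. Let $Q=\lceil2(d+1)a/\delta\rceil$, and round all split parameters and leaf values to multiples of $1/Q$. This preserves the entries $0$ and $\pm1$. There are at most $4^a$ tree shapes and $(CQ)^{Ca}$ rounded parameter lists. The outcome of a split changes only in the slab $|\theta'^Tx-b'|\le(d+1)/Q$ determined by the rounded split. That slab has volume at most $\delta/a$ in the cube. Let $E_{T'}$ be the union of these slabs.
\end{proof}

\subsection{Forest approximation with restricted leaf values}

The forest norm is homogeneous, increases with $\Omega$, and is subadditive along series that converge in $L^2(\Omega)$. The mean of a random element of $\T_s(a,M)$ has forest norm at most $M$. Rescaling individual coordinates preserves $\T_s(a,M)$. In this subsection, $L^p$ norms are taken over $\R^d$.

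We first construct axis-parallel trees at unit scale.

\begin{lemma}\label{lem:axis}
Let $a>4d$, let $\Psi$ be a real Schwartz function, and let $b$ be real and bounded. Suppose that $\Omega$ meets at most $K$ of the cubes $Q_\nu=\nu+[-1,1]^d$, $\nu\in\Z^d$. Then
$$
|\Psi*b|_{1,a,\Omega}\le C(\Psi,d)\Big(\|b\|_\infty+\frac1a\min\{\|b\|_1,\sqrt K\|b\|_2\}\Big).
$$
\end{lemma}

\begin{proof}
Use a smooth partition of unity formed by integer translates of one function to write $\Psi*b=\sum_\nu g_\nu$, with $g_\nu$ supported in $Q_\nu$. Keep only the $\nu$ for which $Q_\nu$ meets $\Omega$ and $g_\nu\ne0$. Put
$$
w_\nu:=\|\partial_1\cdots\partial_dg_\nu\|_1\le C(\Psi,d)\int|b(x)|(1+|x-\nu|)^{-d-1}dx .
$$
Then $\|w\|_{\ell^p}\le C(\Psi,d)\|b\|_p$ for $p=1,2,\infty$, and $\|w\|_{\ell^1}\le\sqrt K\|w\|_{\ell^2}$. The fundamental theorem of calculus gives
$$
g_\nu(x)=\int_{Q_\nu}\partial_1\cdots\partial_dg_\nu(y)\prod_{i=1}^d\I\{y_i\le x_i\le\nu_i+1\}\,dy .
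$$
Hence $g_\nu=w_\nu\E(\varsigma_\nu\I_{B_\nu})$ for a random sign $\varsigma_\nu$ and a random box $B_\nu\subseteq Q_\nu$.

By subadditivity we may treat each of the $2^d$ classes of $\nu$ modulo $2$ separately. In one class, the $Q_\nu$ are distinct cells of a grid. Put
$$
a'=\Big\lfloor\frac{a-1}{4d}\Big\rfloor\asymp a,\qquad \Lambda=\|w\|_{\ell^\infty}+\|w\|_{\ell^1}/a' .
$$
Place disjoint intervals of lengths $w_\nu/\Lambda\le1$ in $[0,a')$. Let $U$ be uniform on $[0,1)$ and independent of the signs and boxes, and let $\mathcal I$ be the set of $\nu$ whose interval meets $U+\Z$. Then $|\mathcal I|\le a'$ and $\P(\nu\in\mathcal I)=w_\nu/\Lambda$. Therefore
$$
T=\Lambda\sum_{\nu\in\mathcal I}\varsigma_\nu\I_{B_\nu}\qquad\text{satisfies}\qquad\E T=\sum_\nu g_\nu .
$$

It remains to check that $T$ agrees almost everywhere with an element of $\T_1(a,\Lambda)$. Split along the first coordinate at both ends of each grid slab that contains a selected cell. Inside each such slab do the same along the second coordinate, and so on. Each of the $d$ stages uses at most $2a'$ splits, and at the end every selected cell is isolated. Another $2d$ splits per cell isolate $B_\nu$. The tree has at most $4da'+1\le a$ leaves.
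\end{proof}

Next we decompose a function by direction and apply Lemma~\ref{lem:axis} in sheared coordinates. Orthogonality controls the pieces only in $L^2$, whereas the lemma also needs a bound in $L^\infty$. We therefore refine the directions gradually and remove the large values at each step.

\begin{lemma}\label{lem:core}
Let $a>4d$, and let $N=2^J$ with an integer $J\ge0$. Let $g$ be a real Schwartz function whose Fourier transform is supported in $\{\omega:1/4\le|\omega_i|\le4\text{ for all }i\}$. Then
$$
|g|_{s,a,[0,N]^d}\lesssim(J+1)\|g\|_\infty+\Big(\sqrt{\frac{J+1}a}+\frac{N^{k/2}}a\Big)\|g\|_2 .
$$
\end{lemma}

\begin{proof}
\noindent{\sc Step 1. Directional multipliers.}
Divide the coordinates into $k$ nonempty groups of size at most $s$. Choose one coordinate $y_\ell$ in each group $\ell\in[k]$. Call the other coordinates $z_1,\ldots,z_r$, where $r=d-k$, and let $\ell(i)$ be the group of $z_i$. Write $(\xi,\zeta)$ for the frequency variables dual to $(y,z)$, and define the slopes $u_i=\zeta_i/\xi_{\ell(i)}$.

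Fix even functions $\chi,\tilde\chi\in C_c^\infty((\R\setminus\{0\})^k)$ of $\xi$ with values in $[0,1]$. We require $\chi=1$ when all $|\xi_\ell|\in[1/4,4]$, and $\tilde\chi=1$ on the support of $\chi$. Fix a real $\eta\in C_c^\infty((-1,1)^r)$ with $\sum_{v\in\Z^r}\eta(u-v)^2=1$, and put $\eta_{j,v}=\eta(2^ju-v)$. If $r=0$, there is one index $v$ and $\eta=1$. All symbols below are real and even in $(\xi,\zeta)$, so their multipliers preserve real functions.

For a finite family $c=(c_v)$ of functions, put $\|c\|_2^2=\sum_v\|c_v\|_2^2$ and $\|c\|_\infty=\max_v\|c_v\|_\infty$. Define
$$
S_jc=\sum_v(\chi\eta_{j,v})(D)c_v,\qquad
(R_jc)_{v'}=\sum_v(\tilde\chi\eta_{j+1,v'}\eta_{j,v})(D)c_v .
$$
Only the terms with $|v'-2v|_\infty\le2$ contribute to $(R_jc)_{v'}$. We claim that
\begin{equation}\label{ops}
S_{j+1}R_j=S_j,\qquad\|R_jc\|_2\le\|c\|_2,\qquad\|R_jc\|_\infty\lesssim\|c\|_\infty .
\end{equation}
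The first statement follows from $\chi\tilde\chi=\chi$ and $\sum_{v'}\eta_{j+1,v'}^2=1$. The second follows from Plancherel's theorem and
$$
\sum_{v'}\big|\widehat{(R_jc)_{v'}}\big|^2\le\Big|\sum_v\eta_{j,v}\hat c_v\Big|^2\le\sum_v|\hat c_v|^2 .
$$
For the third, consider the linear map $A_{j,v}(y,z)=(y',z')$ given by
\begin{equation}\label{shear}
y'_\ell=y_\ell+2^{-j}\sum_{i:\,\ell(i)=\ell}v_iz_i,\qquad z'=2^{-j}z .
\end{equation}
Its determinant is $2^{-jr}$. The variables dual to $(y',z')$ are $\xi$ and $\zeta_i'=2^j\zeta_i-v_i\xi_{\ell(i)}$, so the new slopes are $u'=2^ju-v$. In these variables,
$$
\chi\eta_{j,v}=\chi(\xi)\eta(u'),\qquad
\tilde\chi\eta_{j+1,v'}\eta_{j,v}=\tilde\chi(\xi)\,\eta(2u'+2v-v')\,\eta(u').
$$
These symbols belong to a fixed finite list of functions in $C_c^\infty(\R^d)$. The $L^1$ norm of a multiplier's kernel is unchanged by a linear change of variables, which proves the third statement.

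Let $\Psi$ be the kernel of $\chi(\xi)\eta(u')$. The same computation shows that
$$
(\chi\eta_{j,v})(D)b=\big(\Psi*(b\circ A_{j,v}^{-1})\big)\circ A_{j,v}.
$$
Each coordinate in \eqref{shear} involves at most $s$ original coordinates. Thus an axis-parallel tree composed with $A_{j,v}$ has admissible splits. With $\Omega=[0,N]^d$, Lemma~\ref{lem:axis} gives
\begin{equation}\label{piece}
|(\chi\eta_{j,v})(D)b|_{s,a,\Omega}\lesssim\|b\|_\infty+\frac1a\min\big\{2^{-jr}\|b\|_1,\ \sqrt K\,2^{-jr/2}\|b\|_2\big\},
\end{equation}
where $K$ is the number of cubes $Q_\nu$ that meet $A_{j,v}\Omega$.

\medskip
\noindent{\sc Step 2. Thresholding.}
Assume $g\ne0$. Let $\tau\ge\|g\|_\infty$ and $\tau_j=2^{-jr}\tau$. Start from $c^0_v=(\chi\eta_{0,v})(D)g$. Then $S_0c^0=g$, $\|c^0\|_2=\|g\|_2$ and $\|c^0\|_\infty\lesssim\tau$. For $0\le j<J$, put
$$
b_v^j=c_v^j\,\I\{|c_v^j|>\tau_j\},\qquad c^{j+1}=R_j(c^j-b^j).
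$$
The functions $b_v^j$ and $c_v^j-b_v^j$ are never nonzero at the same point, and the second is bounded by $\tau_j$. Hence \eqref{ops} gives
\begin{equation}\label{decomp}
g=\sum_{j<J}S_jb^j+S_Jc^J,\qquad
\sum_{j<J}\|b^j\|_2^2+\|c^J\|_2^2\le\|g\|_2^2,\qquad
\|c^j\|_\infty\lesssim\tau_j .
\end{equation}
The last constant does not grow with $j$, because every application of $R_j$ is preceded by thresholding.

We have $|u|_\infty\le16$ on the support of $\hat g$, so $c^0_v=0$ unless $|v|_\infty\le16$. By induction, $c_v^j=0$ unless $|v|_\infty\le18\cdot2^j-2$. So $O(2^{jr})$ indices are active at step $j$.

\medskip
\noindent{\sc Step 3. Adding the costs.}
Since $\|b^j_v\|_1\le\|b^j_v\|_2^2/\tau_j$, summing \eqref{piece} over the active indices gives
$$
|S_jb^j|_{s,a,\Omega}\lesssim\tau+\frac{\|b^j\|_2^2}{a\tau}.
$$
For an active index at step $J$, we have $A_{J,v}\Omega\subseteq[-CN,CN]^k\times[0,1]^r$, so $K\lesssim N^k$. By \eqref{piece} and the Cauchy--Schwarz inequality in $v$,
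$$
|S_Jc^J|_{s,a,\Omega}\lesssim\tau+\frac{N^{k/2}}a\|c^J\|_2 .
$$
Combining these bounds with \eqref{decomp}, we obtain
$$
|g|_{s,a,\Omega}\lesssim(J+1)\tau+\frac{\|g\|_2^2}{a\tau}+\frac{N^{k/2}}a\|g\|_2 .
$$
Take $\tau=\|g\|_\infty+\|g\|_2/\sqrt{a(J+1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:upper}]
We first extend $f$ from the cube so that its frequencies avoid the coordinate hyperplanes. Let $\Theta(x)=\prod_i\Theta_0(x_i)$, where $\hat\Theta_0$ is smooth, even, nonnegative, not identically zero, and supported in $[-1/4,1/4]$. Then $\Theta$ is a real Schwartz function and is positive on $[-2,2]^d$. Choose $\Theta_1\in C_c^\infty((-1,2)^d)$ equal to $1/\Theta$ on $[0,1]^d$, and put
$$
G(x)=\sum_{\nu\in\Z^d}(-1)^{\nu_1+\cdots+\nu_d}(\Theta_1f)(x-\pi\nu).
$$
The summands have disjoint supports. Hence $f=\Theta G$ on $[0,1]^d$, and $\|\partial^\gamma G\|_\infty\lesssim N^{|\gamma|}$ for $|\gamma|\le d+1$. The function $G$ is $2\pi$-periodic in each variable, and every entry of each of its frequencies is odd.

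Let $\varphi$ be smooth, real, even and supported in $\{1/2\le|t|\le2\}$, with $\sum_{j\ge0}\varphi(2^{-j}t)=1$ for $|t|\ge1$. For $\mathbf N\in\{1,2,4,\ldots\}^d$, put $G_{\mathbf N}=\prod_i\varphi(D_i/N_i)G$ and $N^*=\max_iN_i$. The kernels of $\varphi(t)$ and $\varphi(t)/t^{d+1}$ are integrable. Using either no derivatives or $d+1$ derivatives in a coordinate with $N_i=N^*$, we get
$$
\|G_{\mathbf N}\|_\infty\lesssim\lambda(N^*):=\min\{1,(N/N^*)^{d+1}\}.
$$
In particular, $G=\sum_{\mathbf N}G_{\mathbf N}$ uniformly.

The function $g(x)=(\Theta G_{\mathbf N})(x_1/N_1,\ldots,x_d/N_d)$ satisfies the hypothesis of Lemma~\ref{lem:core}. It has $\|g\|_\infty\lesssim\lambda(N^*)$ and $\|g\|_2\lesssim\lambda(N^*)\prod_iN_i^{1/2}$, and the rescaled unit cube lies in $[0,N^*]^d$. Therefore
$$
|\Theta G_{\mathbf N}|_{s,a}\lesssim\lambda(N^*)\Big[\ln(2N^*)+\Big(\sqrt{\frac{\ln(2N^*)}a}+\frac{(N^*)^{k/2}}a\Big)\prod_iN_i^{1/2}\Big].
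$$
There are $O(\ln^{d-1}(2N^*))$ vectors $\mathbf N$ with a given $N^*$, and the sum of $\prod_iN_i^{1/2}$ over them is $O((N^*)^{d/2})$. Since $(d+k)/2<d+1$, summing over dyadic $N^*$ proves the proposition.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:lower}}

Fix a nonnegative $\psi_0\in C_c^\infty((0,1/2))$ with $\int\psi_0^2=1/2$, and let $\psi(t)=\psi_0(t)-\psi_0(t-1/2)$. For $\nu\in\{0,\ldots,N-1\}^d$ and signs $\varsigma_\nu$, put
\begin{equation}\label{bumps}
\psi_{N,\nu}(x)=\prod_{i=1}^d\psi(Nx_i-\nu_i),\qquad\phi_\varsigma=\sum_\nu\varsigma_\nu\psi_{N,\nu}.
\end{equation}
The supports are disjoint, so $\|\phi_\varsigma\|_2=1$ and the derivative bounds hold for every $\varsigma$. With all steps equal to $1/(2N)$, a change of variables gives
\begin{equation}\label{parts}
\langle T,\psi_{N,\nu}\rangle=(-1)^d\int\Delta_h^{[d]}T(x)\prod_{i=1}^d\psi_0(Nx_i-\nu_i)\,dx .
\end{equation}
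For $T\in\T_s(a,1)$, the function $\Delta_h^{[d]}T$ is bounded by $2^d$. By Lemma~\ref{lem:diff}, it is nonzero on a part of the cube of volume $O(aN^{-k})$. The Cauchy--Schwarz inequality in \eqref{parts} gives
$$
\sum_\nu\langle T,\psi_{N,\nu}\rangle^2\lesssim V:=N^{-d}\min\{1,aN^{-k}\}.
$$

Take independent uniform signs and the set $\mathcal N$ of Lemma~\ref{lem:net} with $\delta=N^{-d}$. By Hoeffding's inequality and a union bound, some $\varsigma$ satisfies
$$
\max_{T'\in\mathcal N}|\langle T',\phi_\varsigma\rangle|\lesssim\sqrt{Va\ln(aN)} .
$$
Every $T\in\T_s(a,1)$ is within $3\delta$ of $\mathcal N$ in $L^1$, and $\delta\le\sqrt V$ because $k\le d$. The bound therefore extends to $\T_s(a,1)$. Scaling by $M$ and taking convex combinations proves the proposition.\qed

\subsection{Proofs of Theorems~\ref{thm:approx}--\ref{thm:index}}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
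\noindent{\sc Upper bounds.}
Let $m\in\mathcal H_d^\alpha$. For dyadic $N\ge1$, put $m_N=p(D/N)m$, where $p\in C_c^\infty$ is real, even and equal to $1$ near the origin. Taylor's formula gives $\|m-m_N\|_\infty\lesssim N^{-\alpha}$. Set $m_{1/2}=0$. By Bernstein's inequality for band-limited functions, $cN^\alpha(m_N-m_{N/2})$ satisfies the hypothesis of Proposition~\ref{pro:upper}. Hence
\begin{equation}\label{sum}
|m_N|_{s,a}\lesssim1+\sum_{0\le j\le\log_2N}2^{-j\alpha}\Big(\sqrt{\frac{2^{jd}(j+1)}a}+\frac{2^{j(d+k)/2}}a\Big).
\end{equation}
If $\alpha>(d+k)/2$, the right side is bounded uniformly in $N$ and $a$. This proves (c).

Let $\alpha<(d+k)/2$. Then \eqref{sum} gives
\begin{equation}\label{cost}
|m_N|_{s,a}\lesssim1+\frac{N^{(d+k)/2-\alpha}}a+N^{d/2-\alpha}\sqrt{\frac{\ln(2N)}a},
\end{equation}
where the last term can be omitted if $2\alpha\ge d$. Indeed, the square roots in \eqref{sum} then contribute at most $C\sqrt{\ln^3(2N)/a}\lesssim1+\ln^3(2N)/a$.

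Take the largest dyadic $N\ge1$ with $N^\alpha\le c/e(a/L,M)$. If there is none, the zero forest already gives the upper bound in (a). Otherwise $\ln(2N)\lesssim L$. For small $c$ and large $M_0$, \eqref{cost} gives $|m_N|_{s,a}<M$. The distance from $m$ to $\F_s(a,M)$ is thus at most $CN^{-\alpha}\lesssim e(a/L,M)$.

If $s=1$, then $k=d$. Using $\sqrt{2^{jd}(j+1)/a}\le j+1+2^{jd}/a$ in \eqref{sum} gives $|m_N|_{1,a}\lesssim1+N^{d-\alpha}/a$. The largest dyadic $N$ with $N^{d-\alpha}\le caM$ gives the upper bound in (b).

\medskip
\noindent{\sc Lower bounds.}
Take $\phi$ from Proposition~\ref{pro:lower}. Its derivative bounds imply that $m=cN^{-\alpha}\phi\in\mathcal H_d^\alpha$ for small $c$. For every $F\in\F_s(a,M)$,
$$
\|m-F\|_2\ge\langle m-F,\phi\rangle\ge cN^{-\alpha}-CM\sqrt{\ln(aN)}\min\Big\{\sqrt{\frac a{N^d}},\frac a{N^{(d+k)/2}}\Big\}.
$$
Choose $N=\lceil\Lambda\,e(aL,M)^{-1/\alpha}\rceil$ with a large constant $\Lambda$. Then $\ln(aN)\lesssim L+\ln\Lambda$. According to which term of $e(aL,M)$ is larger, either
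$$
(N/\Lambda)^{(d+k)/2-\alpha}\gtrsim aLM,\qquad\text{or}\qquad 2\alpha<d\ \text{ and }\ (N/\Lambda)^{d/2-\alpha}\gtrsim M\sqrt{aL}.
$$
In both cases the subtracted term is at most $cN^{-\alpha}/2$ when $\Lambda$ is large. Since $N^{-\alpha}\asymp e(aL,M)$, this completes (a). The lower bound in (b) is the case $s=1$ of the lower bound in Theorem~\ref{thm:index}, whose proof below does not use Theorem~\ref{thm:approx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
For the lower bound, let $\phi$ be given by \eqref{bumps} with all signs positive. By \eqref{parts} and Lemma~\ref{lem:diff},
$$
|\langle F,\phi\rangle|\lesssim aMN^{-k}\qquad\text{for all }F\in\F_s(a,M).
$$
The number $\gamma=\int_0^1\psi(t)e^{2\pi\mathrm it}dt=2\int\psi_0(t)e^{2\pi\mathrm it}dt$ has positive imaginary part, so it is not zero. For small $c$, the function
$$
m(x)=cN^{-\alpha}\cos\big(2\pi N(x_1+\cdots+x_d)-d\arg\gamma\big)
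$$
belongs to $\mathcal G^\alpha$, and $\langle m,\phi\rangle=c|\gamma|^dN^{-\alpha}$. With $N=\lceil C(aM)^{1/(k-\alpha)}\rceil$, we obtain $\|m-F\|_2\ge\langle m-F,\phi\rangle\gtrsim N^{-\alpha}$.

For the upper bound, divide the coordinates into $k$ nonempty groups of size at most $s$. Write $\theta^Tx=\lambda_0+\sum_{\ell=1}^k\lambda_\ell t_\ell(x)$, where $\sum_{\ell\ge1}|\lambda_\ell|\le1$ and $t_\ell$ is an affine function of group $\ell$ that maps the cube onto $[0,1]$. Some coefficient of $t_\ell$ is at least $1/s$ in absolute value. So, for uniform $X$, the vector $t(X)$ has a density bounded by $s^k$. The function $t\mapsto g(\lambda_0+\sum_\ell\lambda_\ell t_\ell)$ belongs to $\mathcal H_k^\alpha$. Apply the upper bound of Theorem~\ref{thm:approx}(b) in dimension $k$, and compose the resulting forest with $t(x)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:est} and Corollary~\ref{cor}}

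Since $a\le n$, we have $a/n\le\rho\le1$. Write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. We use the symmetrization and contraction inequalities and the following consequence of Bernstein's inequality; see \citet{blm}. If $Z_i$ are i.i.d., $H\ge1$, and $f$ ranges over at most $e^H$ functions with $|f|\le b$ and $\E f(Z_1)^2\le v$, then
\begin{equation}\label{bern}
\E\max_f\Big|\frac1n\sum_{i=1}^n\big(f(Z_i)-\E f(Z_i)\big)\Big|\lesssim\sqrt{\frac{vH}n}+\frac{bH}n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:est}(a)]
Fix $F_0\in\F_s(a,M)$. For $t>0$, put
$$
\mathcal B_t=\{F-F_0:F\in\F_s(a,M),\ \|F-F_0\|_2\le t\},\qquad
\mathcal R(t)=\E\sup_{g\in\mathcal B_t}|\langle\varsigma,g\rangle_n|,
$$
where $\varsigma_1,\ldots,\varsigma_n$ are independent uniform signs.

\medskip
\noindent{\sc Step 1. Local complexity.}
We show that
\begin{equation}\label{local}
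\mathcal R(t)\lesssim(t\sqrt\rho+\rho)\ln^Cn .
\end{equation}
For $\mathbf j\in\{0,1,\ldots\}^d$, let $\Pi_{\mathbf j}$ be the orthogonal projection onto the span of the following tensor Haar functions. The $i$th factor is constant if $j_i=0$, and otherwise it is a Haar function supported on a dyadic interval of length $2^{1-j_i}$. These functions have disjoint supports. With $|\mathbf j|=\sum_ij_i$, it follows that
$$
\operatorname{rank}\Pi_{\mathbf j}\le2^{|\mathbf j|},\qquad
\|\Pi_{\mathbf j}f\|_\infty\le\min\{\|f\|_\infty,\ 2^{|\mathbf j|}\|f\|_1\}.
$$
For $\mathbf j\ne0$, take $I=\{i:j_i\ge1\}$ and $h_i=2^{-j_i}$. The Haar coefficient of $T$ on a box $Q$ is $\pm\operatorname{vol}(Q)^{-1/2}$ times the integral of $\Delta_h^IT$ over a sub-box of $Q$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:diff},
$$
\|\Pi_{\mathbf j}T\|_2^2\le\|\Delta_h^IT\|_2^2\lesssim a2^{-|\mathbf j|/s},\qquad T\in\T_s(a,1).
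$$

If $\rho=\sqrt{a/n}$, put $\Pi=0$ and $v=1$. Otherwise put
$$
J=\lceil\log_2(n\rho)\rceil,\qquad\Pi=\sum_{|\mathbf j|<J}\Pi_{\mathbf j},\qquad v=a(n\rho)^{-1/s}.
$$
In both cases \eqref{rho} gives $\sqrt{av/n}=\rho$. Moreover, for $T\in\T_s(a,1)$,
$$
\operatorname{rank}\Pi\lesssim n\rho\ln^dn,\qquad\|T-\Pi T\|_2^2\lesssim v\ln^dn,\qquad\|T-\Pi T\|_\infty\lesssim\ln^dn .
$$
Write $g=\Pi g+(g-\Pi g)$. Expanding the first part in an orthonormal basis and using convexity for the second gives
$$
\mathcal R(t)\le t\sqrt{\frac{\operatorname{rank}\Pi}n}+2M\,\E\sup_{T\in\T_s(a,1)}|\langle\varsigma,T-\Pi T\rangle_n| .
$$
Apply Lemma~\ref{lem:net} with $\delta=n^{-2}$, so that $\ln|\mathcal N|\lesssim a\ln n$. By \eqref{bern},
$$
\E\max_{T'\in\mathcal N}|\langle\varsigma,T'-\Pi T'\rangle_n|\lesssim\Big(\sqrt{\frac{av}n}+\frac an\Big)\ln^Cn,\qquad
\E\max_{T'\in\mathcal N}\frac1n\sum_{i=1}^n\I_{E_{T'}}(X_i)\lesssim\frac{a\ln n}n .
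$$
For the element $T'$ associated with $T$, we have $\|T-T'\|_1\le3n^{-2}$. Hence
$$
|(T-\Pi T)-(T'-\Pi T')|\lesssim\I_{E_{T'}}+n^{-1}\ln^dn .
$$
Since $a/n\le\rho$ and $M\le\ln n$, these bounds prove \eqref{local}.

\medskip
\noindent{\sc Step 2. The least squares inequality.}
Suppose that $\|\hat m-F_0\|_2>t$. The segment from $F_0$ to $\hat m$ contains a point $F_0+g$ with $\|g\|_2=t$. By convexity, its empirical loss is at most that of $F_0$. Thus $\|g\|_n^2\le2\langle\varepsilon+m-F_0,g\rangle_n$, which implies
$$
t^2\le\sup_{g\in\mathcal B_t}\big|\|g\|_n^2-\|g\|_2^2\big|+4\sup_{g\in\mathcal B_t}|\langle\varepsilon,g\rangle_n|+4\|m-F_0\|_n^2 .
$$
The first supremum has mean $O(M\mathcal R(t))$ by symmetrization and contraction. The second has mean at most $\E\max_i|\varepsilon_i|\cdot\mathcal R(t)\lesssim\sqrt{\ln n}\,\mathcal R(t)$ by contraction. Markov's inequality and \eqref{local} give
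$$
\P(\|\hat m-F_0\|_2>t)\lesssim\frac{(t\sqrt\rho+\rho)\ln^Cn+\|m-F_0\|_2^2}{t^2}.
$$
Let $t_0=\inf_F\|m-F\|_2+\sqrt\rho\ln^Cn$, and choose $F_0$ with $\|m-F_0\|_2\le t_0$. If $t$ is a large constant times $ut_0$, the probability is at most $1/u$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}(b)]
Use the functions \eqref{bumps} in dimension $s$, regarded as functions of the first $s$ coordinates. Put
$$
N=\lceil8(n\rho)^{1/s}\rceil,\qquad\lambda=c\sqrt\rho/\ln^{s+1}n,\qquad m_\varsigma=\lambda\phi_\varsigma .
$$
In dimension $s$ the splits are unrestricted, so Proposition~\ref{pro:upper} applies with $(s,1)$ in place of $(d,k)$. It gives
$$
|m_\varsigma|_{s,a}\lesssim c\Big(\sqrt\rho+\sqrt{\frac{n\rho^2}a}+\Big(\frac{\rho^{2s+1}n^{s+1}}{a^{2s}}\Big)^{\frac1{2s}}\Big)\le3c .
$$
For small $c$, all $m_\varsigma$ therefore lie in the closure of $\F_s(a,1)\subseteq\F_s(a,M)$.

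By the Varshamov--Gilbert bound \citep[Lemma~2.9]{tsybakov}, there are $K+1$ sign vectors, with $K\ge2^{N^s/8}\ge2$, any two of which differ in at least $N^s/8$ positions. The corresponding functions are at distance at least $\lambda/\sqrt2$ from each other. For small $c$, the Kullback--Leibler divergences between the laws of the samples are at most $2n\lambda^2/\sigma^2\le(\ln K)/16$. By Theorem~2.5 of \citet{tsybakov}, every estimator has, for one of these functions, error at least $\lambda/(2\sqrt2)$ with probability at least
$$
\frac{\sqrt K}{1+\sqrt K}\Big(\frac78-\sqrt{\frac1{8\ln K}}\Big)\ge\frac14 .
$$
This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The error of an estimator with values in $\F_s(a,M)$ is always at least the distance from $m$ to that class. By Theorem~\ref{thm:approx}(a), $\Err_s(a,M)$ equals $a^{-\alpha/\kappa}$ up to a factor $C\ln^Cn$. This proves necessity.

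Now put $N=n^{1/(2\alpha+d)}$ and let $a\asymp N^\kappa$, so that $\Err_s(a,M)\lesssim N^{-\alpha}\ln^Cn$. By \citet{stone}, some estimator $\tilde m$ has $L^2$ error $O_p(N^{-\alpha})$ uniformly over $\mathcal H_d^\alpha$. Choose a forest whose distance to $\tilde m$ is within $1/n$ of the infimum. Its error is at most $2\|\tilde m-m\|_2+\Err_s(a,M)+1/n$, which proves sufficiency.

For the least squares forest, Theorem~\ref{thm:est}(a) shows that it is enough to check $\rho\lesssim N^{-2\alpha}$. If $2\alpha\le d-k$, then $\kappa=d-2\alpha$ and $\sqrt{a/n}\asymp N^{-2\alpha}$. Otherwise $\kappa=(d+k)/2-\alpha$, and
$$
\Big(\frac{a^{2s}}{n^{s+1}}\Big)^{\frac1{2s+1}}\asymp N^{-2\alpha+\frac{sk-d}{2s+1}} .
$$
The right side is $N^{-2\alpha}$ when $s$ divides $d$.
\end{proof}

\end{document}
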